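\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath,amsfonts}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\step}{\medskip\noindent$\bullet$ }

\begin{document}

\title{A L\'evy--Khintchine Criterion for Reducing\\
Epidemic Viability Kernels to a Single Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
During an epidemic, health authorities try to hold the hospital load below
capacity, while transmission cannot be pushed under some floor. The epidemic
histories from which this can be done form a viability kernel. It is tempting
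to compute it by testing one policy only, the strongest admissible
intervention. We determine when this is correct in the renewal
(Kermack--McKendrick) model with an arbitrary generation-interval density.
Loads are unimodal moving averages of the infection pressure, and floors are
bounded Lipschitz functions of the cumulative incidence and pressure. We prove
that the test is exact for all such loads and floors if and only if the
reciprocal of the Laplace transform of the density has a completely monotone
second derivative. An equivalent condition is that, at every constant
reproduction number above one, the incidence caused by an index case never
overshoots its exponential trend. For gamma densities, this means a shape
between 1 and 2. Whenever the condition fails, there are a history, a floor and
a load for which a slight relaxation lowers the peak. We apply the criterion to
the usual compartmental models.
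\end{abstract}

\section{Introduction}

Many management problems ask that a controlled system satisfy a constraint
forever. The initial states for which this is feasible make up the
\emph{viability kernel} \cite{Aubin}, a set that general numerical methods can
only reach in low dimension. De Lara, Gajardo and Vicencio \cite{DGV} showed how
a conic preorder can remove this obstacle. If the dynamics preserves the
preorder, if the constraint is compatible with it, and if one control dominates
the others, then one trajectory decides membership in the kernel.

One of the motivations given in \cite{DGV} is the peak control of an outbreak.
Here the candidate control is obvious: it is the strongest intervention that can
be sustained. However, the theorem of \cite{DGV} compares trajectories at equal
times. Since a flattened wave is also a late wave, hospital loads are in general
not ordered in this way.

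Existing results concern particular models. The viability kernel is known for the
Ross--Macdonald model \cite{DS} and for the SIR model \cite{Angulo,AFG}, where
it is indeed given by the strongest intervention. Chikina and Pegden \cite{CP}
compare SIR epidemics by taking the cumulative incidence as a clock, which makes
the equations quasimonotone. For the SEIR model, the boundary of the kernel is
studied through the theory of barriers in \cite{ELS}, and viable sets for an SIR
model with a discrete delay are obtained in \cite{BDF}. These works do not tell
which feature of a disease makes the strongest intervention optimal.

We answer this question for the renewal model of Kermack and McKendrick
\cite{KM,Fraser}, whose state is the whole past incidence. The disease is
described by the density $A$ of its generation interval, on which we make no
assumption. The control is the reproduction number. It must stay above a floor,
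which is a bounded Lipschitz function of the cumulative incidence and of the
cumulative infection pressure. The load is a unimodal moving average of the
pressure. Our main result, Theorem~\ref{th:main}, states that the viability
kernel reduces to that of the strongest intervention, for all floors, loads and
capacities, if and only if
\[
\bigl(1/\widehat A\,\bigr)'' \text{ is completely monotone on } (0,+\infty),
\]
where $\widehat A$ is the Laplace transform of $A$. In other words,
$1/\widehat A-1$ must be the Laplace exponent of a L\'evy process without
positive jumps. When this holds, an infinite-dimensional viability problem is
solved by one simulation. When it fails, as it does for gamma densities of shape
larger than 2, for lognormal densities and for chains with two latent stages,
this simulation can declare a viable state to be lost. The necessity part uses
the whole class of floors. For mass action with a constant minimal contact rate,
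the criterion is sufficient but not necessary, and the reduction can still fail
(Proposition~\ref{pr:mass}).

The proof borrows several classical ideas. Comparing the steepness of two
solutions through the crossings of their translates goes back to Kolmogorov,
Petrovskii and Piskunov \cite{KPP}, and the resulting relation is a variant of
the dispersive order \cite[\S3.B]{SS}. The link between maximum principles and
L\'evy--Khintchine operators is due to Courr\`ege \cite{Courrege}. That our
criterion rules out overshoot is known from the theory of scale functions
\cite{KKR}. We have not found the converse (Proposition~\ref{pr:overshoot}), nor
the connection with viability, in the literature.

Sect.~\ref{sec:model} sets up the controlled dynamics and its viability kernels.
Sect.~\ref{sec:main} introduces the criterion and proves the main theorem.
Sect.~\ref{sec:appl} applies it to standard models, and bounds the error of the
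reduction for bounded generation intervals and long fixed hospital stays.
Appendix~\ref{app} contains the comparison lemma on which sufficiency rests.

\section{Controlled renewal dynamics and viability kernels}
\label{sec:model}

We describe the dynamics in \S\ref{ss:dyn}, and the constraints and the reduced
control in \S\ref{ss:viab}. Kernels defined on $[0,+\infty)$ are extended by zero,
the symbol $*$ denotes convolution on $\RR$, and $v_\pm=\max(\pm v,0)$.

\subsection{Controlled renewal dynamics}
\label{ss:dyn}

\begin{definition}
A \emph{generation interval} is a probability density $A$ on $(0,+\infty)$. A
\emph{history} is a nonnegative, bounded and integrable function on
$(-\infty,0]$, and $\XX$ is the set of histories. A \emph{control path} is a
measurable and locally bounded function $u:[0,+\infty)\to\RR_+$. The
\emph{epidemic} generated by a history and a control path is the function
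$i:\RR\to\RR_+$ that extends the history and satisfies
\begin{equation}
i(t)=u(t)F(t),\quad \forall t>0, \qquad\text{where } F=A*i .
\label{eq:dyn}
\end{equation}
\end{definition}

We call $i$ the \emph{incidence} and $F$ the \emph{infection pressure}. The
control $u$ is the instantaneous reproduction number. The cumulative quantities
\[
C(t)=\int_{-\infty}^t i(r)\,dr,\qquad x(t)=\int_{-\infty}^t F(r)\,dr
\]
are nondecreasing and satisfy $x=A*C$. The function $F$ is continuous, because
$A$ is integrable and $i$ is bounded on every half-line $(-\infty,T]$.

Set $\widehat A(s)=\int_0^\infty e^{-s\tau}A(\tau)\,d\tau$. Given $q>0$, we can
choose $s>0$ with $q\widehat A(s)\le1/2$, and then $v\mapsto qA*v$ is a
contraction for the norm $\sup_{t\ge0}e^{-st}|v(t)|$. This gives existence and
uniqueness for \eqref{eq:dyn}. It also gives the following Gronwall inequality,
for a bounded function $v\ge0$ and a constant $E\ge0$:
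\begin{equation}
v(t)\le E+q\int_0^tA(t-r)v(r)\,dr \ \text{ on } [0,T]
\quad\Longrightarrow\quad v\le 2e^{sT}E \ \text{ on } [0,T].
\label{eq:gronwall}
\end{equation}

\subsection{Desirable set and viability kernel}
\label{ss:viab}

A \emph{floor} is a bounded Lipschitz function $b:\RR_+^2\to\RR_+$. A control
path \emph{respects} the floor if $u(t)\ge b\bigl(C(t),x(t)\bigr)$ for all
$t\ge0$. Mass action in a population of size one, with minimal contact rate $R$,
corresponds to $b(c,z)=R(1-c)_+$. Other floors account for heterogeneous
susceptibility, or for restrictions that become acceptable only as cases
accumulate.

A \emph{profile} is a bounded function $k:[0,+\infty)\to\RR_+$ that is unimodal:
for some $\tau_*\ge0$, it is nondecreasing on $[0,\tau_*)$ and nonincreasing on
$(\tau_*,+\infty)$. A \emph{load} is either $H=F$, or $H=k*F$ for a profile $k$.
Loads are continuous functions of time. The profile $\mathbf 1_{[0,L]}$, a stay
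of fixed length $L$, gives
\[
H_L(t)=x(t)-x(t-L).
\]
For example, in the SEIR model with removal rate $\gamma$, we have $C=1-S$ and
$F=\gamma I$, and $x$ is the removed fraction. If a fixed share of those who
leave the infectious class enter hospital, then the occupancy is a load,
whatever the distribution of the length of stay.

The \emph{strongest intervention} is the feedback $u=b(C,x)$. As $b$ is bounded
and Lipschitz, the contraction principle and \eqref{eq:gronwall} show that it
generates a unique epidemic from each history. We call it the \emph{reduced
epidemic}, and we mark its variables with the superscript $\flat$.

\begin{definition}
Given a floor $b$, a load $H$ and a capacity $\kappa\ge0$, the \emph{desirable
set} $\DD=\DD(b,H,\kappa)\subset\XX\times\RR_+$ is defined by the two constraints
$u\ge b(C,x)$ and $H\le\kappa$. The \emph{viability kernel} $\VV(A,\DD)$ is the
set of histories for which some control path respects $b$ and gives
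$H(t)\le\kappa$ for all $t\ge0$. The \emph{reduced viability kernel}
$\VV^\flat(A,\DD)$ is the set of histories for which $H^\flat(t)\le\kappa$ for
all $t\ge0$.
\end{definition}

Clearly $\VV^\flat(A,\DD)\subset\VV(A,\DD)$. We impose no upper bound on the
control. If the two kernels are equal, they remain so after adding a constraint
$u\le B(C,x)$ with $B\ge b$.

The next lemma is what a comparison at equal times, in the manner of \cite{DGV},
provides. It orders the cumulative pressures, but not their increments.

\begin{lemma}
\label{le:curve}
Fix a history and a floor $b$. Let $g$ be the nondecreasing Lipschitz function on
$[x(0),+\infty)$ defined by $g'(z)=b\bigl(g(z),z\bigr)$ and
$g\bigl(x(0)\bigr)=C(0)$. For every control path that respects $b$, we have
\[
C^\flat(t)=g\bigl(x^\flat(t)\bigr),\qquad C(t)\ge g\bigl(x(t)\bigr),\qquad
x(t)\ge x^\flat(t),\qquad\forall t\ge0 .
\]
\end{lemma}

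\begin{proof}
Let $\Lambda$ be a Lipschitz constant of $b$. The function $w=C-g(x)$ vanishes at
$0$, and $w'=\bigl(u-b(g(x),x)\bigr)F\ge-\Lambda|w|F$ almost everywhere. Hence
$w\ge0$. For the reduced epidemic we have $|w'|\le\Lambda|w|F$, hence $w=0$.
Finally, $C-C^\flat$ vanishes on $(-\infty,0]$, and afterwards it is at least
$g(x)-g(x^\flat)\ge-\|b\|_\infty(x-x^\flat)_-$. Since
$x-x^\flat=A*(C-C^\flat)$, inequality \eqref{eq:gronwall} with $E=0$ gives
$(x-x^\flat)_-=0$.
\end{proof}

\section{Comparison theorem for viability kernels via the L\'evy--Khintchine
property}
\label{sec:main}

In \S\ref{ss:LK}, we define two properties of generation intervals and show that
one implies the other. In \S\ref{ss:steep}, we compare epidemics up to time
shifts. The main theorem follows in \S\ref{ss:main}.

\subsection{L\'evy--Khintchine property and overshoot}
\label{ss:LK}

We set
\[
\psi=1/\widehat A .
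\]
This function is analytic on $(0,+\infty)$, with $\psi'>0$, $\psi(0)=1$ and
$\psi(+\infty)=+\infty$. For a growth rate $\Phi>0$, let
\begin{equation}
q=\psi(\Phi),\qquad A_\Phi(\tau)=qe^{-\Phi\tau}A(\tau),\qquad
\rho=\sum_{n\ge1}A_\Phi^{*n},\qquad \rho_\infty=\frac{q}{\psi'(\Phi)} .
\label{eq:rho}
\end{equation}
Then $A_\Phi$ is a probability density with mean $1/\rho_\infty$, and its renewal
density $\rho$ is locally integrable. The key renewal theorem
\cite[\S XI.1]{Feller} states that $(\rho*\mu)(t)\to\rho_\infty\int\mu$ as
$t\to+\infty$, for every continuous function $\mu$ with compact support. At the
constant reproduction number $q$, an index case causes the incidence
$e^{\Phi t}\rho(t)$, whose exponential trend is thus $e^{\Phi t}\rho_\infty$.

\begin{definition}
A generation interval has the \emph{L\'evy--Khintchine property} if $\psi''$ is
completely monotone, that is,
\[
(-1)^n\psi^{(n)}(s)\ge0,\qquad\forall n\ge2,\ \forall s>0 .
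\]
It has \emph{no overshoot} if, for every $\Phi>0$, we have $\rho\le\rho_\infty$
almost everywhere.
\end{definition}

We use two classical theorems \cite[Chapters II and IV]{Widder}. By
\emph{Bernstein's theorem}, a completely monotone function on $(0,+\infty)$ is the
Laplace transform of a positive measure on $[0,+\infty)$. By \emph{Landau's
theorem}, if the Laplace transform of such a measure converges for large $s$ and
extends analytically along a real half-line $(s_0,+\infty)$, then it converges,
and is holomorphic, for $\operatorname{Re}s>s_0$.

\begin{lemma}
\label{le:LK}
Suppose that $A$ has the L\'evy--Khintchine property. Then there are $p\ge0$ and a
positive measure $\nu$ on $[0,+\infty)$, with $\int(1+y)^{-1}\nu(dy)<+\infty$,
such that
\begin{equation}
\psi(s)=1+ps+\int_{[0,+\infty)}\frac{e^{-sy}-1+sy}{y^2}\,\nu(dy),
\qquad\forall s\ge0,
\label{eq:LK}
\end{equation}
the integrand being $s^2/2$ at $y=0$. At infinity, $\psi$ grows at least linearly
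and at most quadratically. Moreover, $\widehat A(s)=+\infty$ for some $s<0$, so
that the support of $A$ is unbounded.
\end{lemma}

\begin{proof}
Write $\psi''(s)=\int e^{-sy}\nu(dy)$. As $\psi$ is convex and increasing,
$p=\psi'(0^+)$ is finite and nonnegative. Therefore
$\int(1-e^{-y})y^{-1}\nu(dy)=\psi'(1)-p$ is finite, and two integrations give
\eqref{eq:LK}. The growth bounds hold because $\psi'$ is positive and
nondecreasing and $\psi''$ is nonincreasing.

Suppose that $\widehat A$ is finite on $\RR$. Then $\psi$ is analytic on $\RR$ and
bounded on $\RR_-$. By Landau's theorem, the formula for $\psi''$ holds on $\RR$,
so that $\psi''\ge\nu\bigl([0,+\infty)\bigr)$ on $\RR_-$. Boundedness forces
$\nu=0$, and then forces the affine function $\psi$ to be constant, which is
false.
\end{proof}

Equation \eqref{eq:LK} is the L\'evy--Khintchine formula for a process without
positive jumps. Examples abound. If such a process has Laplace exponent $\Psi$ and
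scale function $W$, defined by $\widehat W=1/\Psi$ \cite{KKR}, then, for $\lambda$
large, $\Psi(\lambda)e^{-\lambda\tau}W(\tau)$ is a generation interval with the
L\'evy--Khintchine property.

\begin{proposition}
\label{pr:overshoot}
A generation interval with no overshoot has the L\'evy--Khintchine property.
\end{proposition}

\begin{proof}
Fix $\Phi>0$. The Laplace transform of $\rho$ is
$q/\bigl(\psi(\cdot+\Phi)-q\bigr)$. Hence, for $s>\Phi$, that of the nonnegative
function $t\mapsto e^{\Phi t}\bigl(\rho_\infty-\rho(t)\bigr)/q$ is
\[
N_\Phi(s)=\frac1{\psi'(\Phi)(s-\Phi)}-\frac1{\psi(s)-q}.
\]
The poles at $s=\Phi$ cancel, and $\psi-q$ has no other zero on $(0,+\infty)$. By
Landau's theorem, the transform converges for all $s>0$. Thus $N_\Phi$ is
completely monotone on $(0,+\infty)$.

Now, for $0<s<\Phi$, we have
\[
\frac{q\,\psi(s)}{q-\psi(s)}=q^2N_\Phi(s)+\frac{q^2}{\psi'(\Phi)(\Phi-s)}-q .
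\]
We differentiate $n\ge2$ times in $s$, and then let $\Phi\to+\infty$ with $s$
fixed. Since $q\to+\infty$, the derivatives of the left-hand side (a Yosida
approximation of $\psi$) tend to those of $\psi$. We get
\[
\psi^{(n)}(s)=\lim_{\Phi\to+\infty}
\Bigl[q^2N_\Phi^{(n)}(s)+\frac{n!\,q^2}{\psi'(\Phi)(\Phi-s)^{n+1}}\Bigr].
\]
For $n=2$, both terms in the bracket are nonnegative. It follows that
$\psi''(s)\ge0$ and that $q^2/\psi'(\Phi)=O(\Phi^3)$. For $n\ge3$, the second term
therefore tends to zero, and the first one gives $(-1)^n\psi^{(n)}(s)\ge0$.
\end{proof}

\subsection{Comparison of epidemics up to time shifts}
\label{ss:steep}

\begin{definition}
Let $X_0,X_1:\RR\to\RR_+$ be nondecreasing and locally Lipschitz functions that
vanish at $-\infty$ and coincide on $(-\infty,0]$. We say that $X_1$ is
\emph{steeper} than $X_0$ if $X_1\ge X_0$ and if, for every $\theta\ge0$, the
function $X_1-X_0(\cdot+\theta)$ is never positive at one time and negative at a
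later time.
\end{definition}

\begin{proposition}
\label{pr:steep}
Suppose that $X_1$ is steeper than $X_0$. For every profile $k$ and every
$t_0\ge0$, there is $t_1\in[0,t_0]$ such that
$(k*X_0')(t_0)\le(k*X_1')(t_1)$. If $X_0$ and $X_1$ are of class $C^1$, there is
also $t_1\in[0,t_0]$ such that $X_0'(t_0)\le X_1'(t_1)$.
\end{proposition}

\begin{proof}
We first show that, for every $s\in\RR$, there is $\theta\in[0,s_+]$ such that
the function
\[
D_\theta(r)=X_1(s-\theta+r)-X_0(s+r)
\]
is nonpositive on $\RR_-$ and nonnegative on $\RR_+$. If $s\le0$, take $\theta=0$.
If $s>0$, consider the set of $\theta\in[0,s]$ with $D_\theta\ge0$ on $\RR_+$, and
the set of $\theta\in[0,s]$ with $D_\theta\le0$ on $\RR_-$. Both are closed. The
first contains $0$ and the second contains $s$. They cover $[0,s]$ because $X_1$
is steeper than $X_0$. As $[0,s]$ is connected, they intersect.

Apply this with $s=t_0-\tau_*$, and set $t_1=t_0-\theta\in[0,t_0]$. For
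$0\le\tau_1\le\tau_*\le\tau_2\le+\infty$, we get
\[
\int_{\tau_1}^{\tau_2}\bigl(X_1'(t_1-\tau)-X_0'(t_0-\tau)\bigr)\,d\tau
=D_\theta(\tau_*-\tau_1)-D_\theta(\tau_*-\tau_2)\ge0 .
\]
Up to a null set, each level set $\{k>\lambda\}$ is such an interval
$(\tau_1,\tau_2)$. Integration over $\lambda>0$ gives the first claim. For the
second one, take $s=t_0$ and note that $D_\theta'(0)\ge0$.
\end{proof}

\begin{proposition}
\label{pr:compare}
Suppose that $A$ has the L\'evy--Khintchine property. For every history, every
floor and every control path that respects it, $x$ is steeper than $x^\flat$.
\end{proposition}

\begin{proof}
Lemma~\ref{le:curve} gives $x\ge x^\flat$. For $\theta\ge0$, set
$j=C-C^\flat(\cdot+\theta)$ and $d=A*j=x-x^\flat(\cdot+\theta)$. We have $d\le0$
on $(-\infty,0]$. If $d(t)>0$, then $t>0$, and Lemma~\ref{le:curve} gives
\[
j(t)\ge g\bigl(x(t)\bigr)-g\bigl(x^\flat(t+\theta)\bigr)\ge0 .
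\]
By Lemma~\ref{le:crossing} in Appendix~\ref{app}, once $d$ is positive it remains
positive.
\end{proof}

\subsection{Comparison theorem for viability kernels and its converse}
\label{ss:main}

\begin{theorem}
\label{th:main}
For any generation interval $A$, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every floor $b$, load $H$ and capacity $\kappa$, the desirable set
$\DD=\DD(b,H,\kappa)$ satisfies
\begin{equation}
\VV(A,\DD)=\VV^\flat(A,\DD).
\label{eq:equality}
\end{equation}
\item For every history, floor and load, and every control path that respects the
floor,
\[
\max_{[0,t]}H^\flat\le\max_{[0,t]}H,\qquad\forall t\ge0 .
\]
\item The generation interval has no overshoot.
\item The generation interval has the L\'evy--Khintchine property.
\end{enumerate}
If they fail, there are a history, a length $L$ and a floor, nonincreasing in its
first variable, for which $\sup_{t\ge0}H_L(t)<\sup_{t\ge0}H_L^\flat(t)$ under
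control paths that respect the floor and exceed it by arbitrarily little.
\end{theorem}

\begin{proof}
Propositions~\ref{pr:compare} and~\ref{pr:steep} show that (d) implies (b).
Obviously (b) implies (a). By Proposition~\ref{pr:overshoot}, (c) implies (d). It
remains to prove the last assertion when (c) fails. Indeed, this assertion
contradicts \eqref{eq:equality} for $\kappa=\sup_{t\ge0} H_L(t)$.

So let $\Phi>0$ be such that $\rho>\rho_\infty$ on a set of positive measure, with
the notation \eqref{eq:rho}. When $\mu$ runs through an approximate identity,
$\rho*\mu$ tends to $\rho$ in $L^1_{\rm loc}$. Hence there are a smooth
probability density $\mu$, with compact support in $(0,+\infty)$, and a time
$s_*>0$ such that
\[
\zeta=\rho*\mu-\rho_\infty\quad\text{satisfies}\quad\zeta(s_*)>0 .
\]
The function $\zeta$ is continuous and constant on $\RR_-$, and it tends to zero
at $+\infty$ by the key renewal theorem. In particular it is bounded. We fix
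$T_1>s_*$ such that
\begin{equation}
\mu=0\ \text{ and }\ |\zeta|\le\zeta(s_*)/2\quad\text{on }[T_1,+\infty).
\label{eq:T1}
\end{equation}
We are going to add a few infections to a reference epidemic, at a time chosen so
that their overshoot falls on the left end of the window that carries the peak.

\step First, we build the reference epidemic and its peak window.

Define $g$ by $g(0)=0$ and
\[
g'(z)=q\min\Bigl(1,\frac{(q-z)_+}{q-1}\Bigr).
\]
Thus $g(z)=qz$ on $[0,1]$, and $g$ is constant on $[q,+\infty)$. In the rest of
the proof, $(C,x,F)$ denotes the epidemic with history $i(t)=q\Phi e^{\Phi t}$ and
feedback $u=g'(x)$. We have $x(t)=e^{\Phi t}$ and $F(t)=\Phi e^{\Phi t}$ for
$t\le0$. By Lemma~\ref{le:curve},
\begin{equation}
C=g(x)\quad\text{and}\quad F=A*\bigl(g'(x)F\bigr)\qquad\text{on }\RR .
\label{eq:ref}
\end{equation}
The limit $x(+\infty)\ge1$ is a fixed point of $g$, whereas $g(z)>z$ on $[1,q]$.
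So there is $T_0>0$ with $x(T_0)>q$, and $g'(x)=0$ on $[T_0,+\infty)$.

Let $P(L)=\max_{a\in\RR}\bigl(x(a+L)-x(a)\bigr)$. As $F$ is bounded, $P$ is
Lipschitz, and we only consider lengths $L$ at which it is differentiable. For
such a length, every maximizer $a$ satisfies $F(a)=F(a+L)=P'(L)$. It also
satisfies $x(a)\le x(+\infty)-P(L)$ and $x(a+L)\ge P(L)$, where
$P(L)\to x(+\infty)$ as $L\to+\infty$. Since $F$ is injective on $\RR_-$, for
large $L$ the maximizer is unique, and
\begin{equation}
a<0<a+L,\qquad F(a+L)=F(a)=\Phi e^{\Phi a},\qquad
a\to-\infty\ \text{ as } L\to+\infty .
\label{eq:window}
\end{equation}
We set $T=s_*-a$, and we take $L$ so large that $T>T_1$. As the dynamics is
autonomous, we may use $-T$ as the initial time.

\step Second, we find a perturbation whose first-order effect on the window is
negative.

Call \emph{perturbation} a smooth function $\varphi:\RR_+\to\RR_+$ that vanishes
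on $[0,x(-T)]$ and is constant on $[1,+\infty)$. Let $y_\varphi$ be the solution
of the linear equation
\begin{equation}
y=A*\bigl(g'(x)\,y+\varphi(x)\bigr),\qquad y=0\ \text{ on }(-\infty,-T].
\label{eq:lin}
\end{equation}
It is continuous and depends linearly on $\varphi$. It is bounded, since
$g'(x)=0$ after $T_0$.

Define a perturbation $\varphi_0$, with compact support in $(x(-T),1)$, by
$\varphi_0(e^{\Phi t})=qe^{\Phi t}\mu(t+T)$. On $(-\infty,0]$, equation
\eqref{eq:lin} has constant coefficients, and gives
$y_{\varphi_0}(t)=e^{\Phi t}(\rho*\mu)(t+T)$. We remove the asymptotic time shift
by setting
\[
w=y_{\varphi_0}-\frac{\rho_\infty}{\Phi}F .
\]
By \eqref{eq:ref}, we have $w=A*\bigl(g'(x)w+\varphi_0(x)\bigr)$ on $\RR$. Moreover,
$w(t)=e^{\Phi t}\zeta(t+T)$ for $t\le0$. With $\eta=\zeta(s_*)/(2\Phi)$, we deduce
from \eqref{eq:T1} that
\begin{equation}
w(a)=e^{\Phi a}\zeta(s_*),\qquad |w|\le\eta F\ \text{ on }[T_1-T,0].
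\label{eq:early}
\end{equation}

For $t\ge0$, the contribution of the times $r<T_1-T$ to the convolution that gives
$w(t)$ is at most, in absolute value,
\[
E=q\,\|\zeta+\mu\|_\infty\,e^{\Phi(T_1-T)}\int_{T-T_1}^{+\infty}A(\tau)\,d\tau .
\]
As $T=s_*-a$, we have $E=o(e^{\Phi a})$ when $L\to+\infty$. On the other hand,
$\varphi_0(x)$ vanishes after $T_1-T$, and \eqref{eq:ref} gives
$F(t)\ge\int_{T_1-T}^tA(t-r)g'\bigl(x(r)\bigr)F(r)\,dr$. Using \eqref{eq:early},
we see that $v=(|w|-\eta F)_+$ satisfies
\[
v(t)\le E+q\int_0^{\min(t,T_0)}A(t-r)v(r)\,dr,\qquad\forall t\ge0 .
\]
We apply \eqref{eq:gronwall} on $[0,T_0]$, and insert the result in this
inequality for $t>T_0$. We obtain $v\le KE$ on $\RR_+$, where $K$ does not depend
on $L$. By \eqref{eq:window},
\[
|w(a+L)|\le\eta F(a+L)+KE=e^{\Phi a}\bigl(\zeta(s_*)/2+o(1)\bigr).
\]
Since $F(a+L)=F(a)$, we can now fix $L$ so large that
\[
y_{\varphi_0}(a+L)-y_{\varphi_0}(a)=w(a+L)-w(a)<0 .
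\]

Let $\chi$ be a nondecreasing perturbation that is positive on $(x(-T),+\infty)$.
For $\delta>0$ small enough, $\varphi=\varphi_0+\delta\chi$ still satisfies
\begin{equation}
y_\varphi(a+L)-y_\varphi(a)<0 .
\label{eq:negative}
\end{equation}
The derivative $\varphi'$ can only be negative on the support of $\varphi_0$. On
this compact set, $\varphi$ is positive and $g'=q$. Hence there is $\Lambda>0$
such that $\varphi'\ge-\Lambda\varphi$, and $g_\varepsilon=g+\varepsilon\varphi$
is nondecreasing for small $\varepsilon>0$.

\step Third, we show that the perturbation lowers the peak.

Let $(C_\varepsilon,x_\varepsilon)$ be the epidemic that agrees with the reference
one up to time $-T$ and then follows the feedback
$u_\varepsilon=g_\varepsilon'(x_\varepsilon)$. By Lemma~\ref{le:curve},
$C_\varepsilon=g_\varepsilon(x_\varepsilon)$ on $\RR$, so that
\[
x_\varepsilon-x=A*\bigl(g(x_\varepsilon)-g(x)+\varepsilon\varphi(x_\varepsilon)\bigr).
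\]
Inequality \eqref{eq:gronwall} gives $x_\varepsilon-x=O(\varepsilon)$ uniformly on
$(-\infty,T_0]$. As $g'$ and $\varphi$ are Lipschitz, a second application gives
$x_\varepsilon-x-\varepsilon y_\varphi=O(\varepsilon^2)$ there. Therefore
\[
C_\varepsilon-C-\varepsilon\bigl(g'(x)y_\varphi+\varphi(x)\bigr)=O(\varepsilon^2)
\]
uniformly on $(-\infty,T_0]$. For small $\varepsilon$ we have
$x_\varepsilon(T_0)>q$, so the left-hand side is constant after $T_0$. Convolving
with $A$, we find that $x_\varepsilon=x+\varepsilon y_\varphi+O(\varepsilon^2)$
uniformly on $\RR$.

The function $t\mapsto x(t)-x(t-L)$ tends to zero at $\pm\infty$ and reaches its
maximum $P(L)$ only at $a+L$. By \eqref{eq:negative}, the increment
$y_\varphi(t)-y_\varphi(t-L)$ is below a negative constant on a neighborhood of
$a+L$. Outside this neighborhood, $x(t)-x(t-L)$ is below a constant smaller than
$P(L)$. Thus, for all small $\varepsilon>0$,
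\begin{equation}
\sup_{t\ge-T}\bigl(x_\varepsilon(t)-x_\varepsilon(t-L)\bigr)<P(L)
=\sup_{t\ge-T}\bigl(x(t)-x(t-L)\bigr).
\label{eq:lower}
\end{equation}

\step Fourth, we exhibit the floor.

The function
\[
b(c,z)=\Bigl(g'(z)-\Lambda\bigl(c-g(z)\bigr)_+\Bigr)_+
\]
is bounded, Lipschitz and nonincreasing in $c$. As $b\bigl(g(z),z\bigr)=g'(z)$, the
reference epidemic is the reduced epidemic of $b$ from time $-T$. Since
$\varphi'\ge-\Lambda\varphi$ and $g_\varepsilon'\ge0$, we have
\[
b(C_\varepsilon,x_\varepsilon)
=\bigl(g'(x_\varepsilon)-\varepsilon\Lambda\varphi(x_\varepsilon)\bigr)_+
\le g_\varepsilon'(x_\varepsilon)=u_\varepsilon ,
\]
and the two sides differ by at most
$\varepsilon\|\varphi'+\Lambda\varphi\|_\infty$. So $u_\varepsilon$ respects the
floor, and \eqref{eq:lower} is the desired inequality.
\end{proof}

\section{Application to viable control of standard epidemic models}
\label{sec:appl}

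We test the criterion on the usual generation intervals in \S\ref{ss:examples}.
We then look at what survives when it fails, for bounded generation intervals in
\S\ref{ss:bounded} and for mass action in \S\ref{ss:mass}.

\subsection{Which models reduce to a single control}
\label{ss:examples}

In a compartmental model, $A(\tau)$ is proportional to the mean infectivity of an
individual infected $\tau$ time units earlier. Our results then concern the
compartmental states that are produced by some past incidence.

\begin{proposition}
The statements of Theorem~\ref{th:main} hold
\begin{enumerate}
\item for the gamma density of shape $\alpha>0$, if and only if $1\le\alpha\le2$;
\item for the chain with $m\ge0$ latent stages of rate $\sigma$ and $n\ge1$
equally infectious stages of rate $\gamma$, if and only if
$(m,n)\in\{(0,1),(1,1),(0,2)\}$, or $(m,n)=(1,2)$ and $\sigma\ge2\gamma$;
\item for the chain with one latent stage of rate $\sigma$, followed by two
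infectious stages of rates $\gamma_1,\gamma_2$ and infectivities
$\beta_1,\beta_2>0$, if and only if $z=\gamma_2+\gamma_1\beta_2/\beta_1$ satisfies
$(\sigma-z)(\gamma_1-z)\le0$.
\end{enumerate}
They fail for every density with bounded support, every lognormal density and
every Weibull density that is not exponential.
\end{proposition}

\begin{proof}
In the first case, $\psi(s)=(1+s/\lambda)^\alpha$ for some $\lambda>0$. So $\psi''$
is a positive multiple of $(\alpha-1)(1+s/\lambda)^{\alpha-2}$, which is completely
monotone exactly when $1\le\alpha\le2$.

For the chains, we use the following observation. Suppose that $\psi$ is the sum
of $c/(s+z)$, with $z>0$, and of a polynomial of degree at most two with positive
leading coefficient. Then $\psi''$ is completely monotone if and only if $c\ge0$.

In the second case,
\[
\psi(s)=\frac n\gamma\Bigl(1+\frac s\sigma\Bigr)^m
\frac{s(\gamma+s)^n}{(\gamma+s)^n-\gamma^n}.
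\]
It grows like $s^{m+1}$, so Lemma~\ref{le:LK} imposes $m\le1$. It is analytic along
$(-2\gamma,+\infty)$. If $n\ge3$, it has a pole at $\gamma(e^{2\pi\mathrm i/n}-1)$,
whose real part exceeds $-2\gamma$, and Landau's theorem rules out complete
monotonicity. If $n\le2$, the observation applies, with $c=0$ for $n=1$, and with
$z=2\gamma$ and $c=2\gamma(1-2\gamma/\sigma)^m$ for $n=2$.

In the third case, $\psi$ is a positive multiple of
$(s+\sigma)(s+\gamma_1)(s+\gamma_2)/(s+z)$. So $c$ has the sign of
$(\sigma-z)(\gamma_1-z)(\gamma_2-z)$, where the last factor is negative.

The last sentence follows from Lemma~\ref{le:LK}. For a bounded support or a
Weibull shape above one, $\widehat A$ is finite on $\RR$. For a Weibull shape below
one, $\psi(s)=o(s)$. For a lognormal density, $\psi$ grows faster than any power.
\end{proof}

\subsection{Bounded generation intervals}
\label{ss:bounded}

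Although they never satisfy the criterion, bounded generation intervals allow us
to enclose the viability kernel between two reduced kernels.

\begin{proposition}
Suppose that $A$ is supported in $[0,\Delta]$ and that $L\ge\Delta$. For every floor
$b$ and every capacity $\kappa$,
\[
\VV^\flat\bigl(A,\DD(b,H_L,\kappa)\bigr)\subset
\VV\bigl(A,\DD(b,H_L,\kappa)\bigr)\subset
\VV^\flat\bigl(A,\DD(b,H_L,2\kappa)\bigr).
\]
\end{proposition}

\begin{proof}
Consider a control path that respects $b$ and gives $H_L\le\kappa$ on $\RR_+$. Let
$t_0\ge0$ and $s_0=t_0-L$. If $s_0\le0$, then $H_L^\flat(t_0)\le H_L(t_0)$ by
Lemma~\ref{le:curve}. Otherwise, the same lemma provides $s_1\in[0,s_0]$ such that
$x(s_1)=x^\flat(s_0)$, and hence $C(s_1)\ge C^\flat(s_0)$. Set
\[
j(r)=C(s_1+\Delta+r)-C^\flat(s_0+r),\qquad
d(r)=(A*j)(r)=x(s_1+\Delta+r)-x^\flat(s_0+r).
\]
We have $j\ge0$ on $[-\Delta,0]$, and $j\ge-\|b\|_\infty d_-$ on $\RR_+$ by
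Lemma~\ref{le:curve}. As $A$ is supported in $[0,\Delta]$, inequality
\eqref{eq:gronwall} gives $d\ge0$ on $\RR_+$. Taking $r=L$, we get
\[
H_L^\flat(t_0)\le x(s_1+\Delta+L)-x(s_1)\le H_L(s_1+L)+H_L(s_1+\Delta+L)\le2\kappa .
\qedhere
\]
\end{proof}

\subsection{Mass action with a constant minimal contact rate}
\label{ss:mass}

We now take $C(0)<1$ and restrict to controls $u=\beta(t)(1-C)$, where $\beta$ is
measurable and locally bounded and $\beta\ge R>0$. The strongest intervention is
$\beta\equiv R$. By Theorem~\ref{th:main}, it minimizes the peak of every load when
$A$ has the L\'evy--Khintchine property. Without this property, both outcomes
occur.

\begin{proposition}
\label{pr:mass}
In this setting, the following statements hold.
\begin{enumerate}
\item If $A$ is nonincreasing, then $\beta\equiv R$ minimizes $\max_{[0,t]}(h*i)$,
for every history, every profile $h$ and every $t\ge0$.
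\item If $A=\mathbf 1_{[3,4]}$, then, for every $\delta>0$, there are $R$, a history
and a contact rate $\beta\ge R$ such that $\sup_{\RR_+}F^\flat\ge1-\delta$ and
$\sup_{\RR_+}F\le1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\step First, suppose that $A$ is nonincreasing.

By Proposition~\ref{pr:steep}, it suffices to show that $C$ is steeper than
$C^\flat$. Let $G(c)=-\ln(1-c)/R$, so that $G(C)'\ge F$ and $G(C^\flat)'=F^\flat$
almost everywhere on $\RR_+$. For $\theta\ge0$, set $j=C-C^\flat(\cdot+\theta)$ and
$v=G(C)-G\bigl(C^\flat(\cdot+\theta)\bigr)$. As $G'\ge1/R$, we have $j\ge-Rv_-$.

Suppose that $t_1\ge0$ satisfies $j(t_1)=0$ and $j\le0$ on $(-\infty,t_1]$. For
$t\ge t_1$,
\[
v(t)\ge(A*j)(t)-(A*j)(t_1)\ge\int_{t_1}^tA(t-r)j(r)\,dr ,
\]
because $\bigl(A(t-r)-A(t_1-r)\bigr)j(r)\ge0$ for $r<t_1$. By \eqref{eq:gronwall},
we get $v_-=0$, hence $j\ge0$, on $[t_1,+\infty)$. The choice $\theta=t_1=0$ gives
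$C\ge C^\flat$. The choice $t_1=\inf\{t: j(t)>0\}$, when it is finite, gives the
condition on sign changes.

\step Second, let $A=\mathbf 1_{[3,4]}$, so that $F(t)=C(t-3)-C(t-4)$.

Take the history $\varepsilon\mathbf 1_{[-3,-2]}$, with $\varepsilon=R^{-3/2}$ and
$R\to+\infty$. For every control, $x(0)=0$, $x(1/4)=\varepsilon/32$,
$x(2)=\varepsilon$, and $F=0$ on $[2,3]$. The reduced epidemic satisfies
$1-C^\flat=(1-\varepsilon)e^{-Rx^\flat}$ on $\RR_+$. Hence $C^\flat(5/2)\to0$,
whereas
\[
R\,x^\flat(7/2)=R\int_{-1/2}^{1/2}C^\flat(r)\,dr\ge\frac R4\,C^\flat(1/4)
\ge\frac R4\bigl(1-e^{-R\varepsilon/32}\bigr)\to+\infty .
\]
So $F^\flat(13/2)=C^\flat(7/2)-C^\flat(5/2)\to1$.

Now let $\beta=\varepsilon^{-1}\ln(2-2\varepsilon)$ on $[0,2]$, which exceeds $R$ for
large $R$, and $\beta=R$ afterwards. Then $C=1/2$ on $[2,3]$, and $0\le C\le1$. An
interval of length one lies either in $(-\infty,3]$ or in $[2,+\infty)$, so that
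$F\le1/2$.
\end{proof}

The second statement uses very large contact rates. It shows that a temporary
relaxation can almost halve the peak, by splitting the wave between two
generations. The first statement covers the uniform density on $[0,\Delta]$, for
which $A$ and all the functions $k*A$ are profiles. So the quantifier over floors
cannot be dropped from the necessity part of Theorem~\ref{th:main}. We have not
determined the exact class of generation intervals for this narrower problem.

\appendix

\section{Comparison lemma for renewal equations}
\label{app}

Under the L\'evy--Khintchine property, the inverse of the convolution by $A$ obeys a
maximum principle. We deduce from it the sign property used in
Proposition~\ref{pr:compare}.

\begin{lemma}
\label{le:crossing}
Suppose that $A$ has the L\'evy--Khintchine property. Let $j:\RR\to\RR$ be continuous
and bounded on $(-\infty,0]$, and let $d=A*j$.
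\begin{enumerate}
\item If $d\le0$ on $(-\infty,T]$ and $d(t_*)=0$ for some $t_*<T$, then $j(t_*)\le0$.
\item Suppose that $d\le0$ on $(-\infty,0]$, and that $j(t)\ge0$ whenever $d(t)>0$. If
$d(t_1)>0$, then $d(t_2)>0$ for all $t_2>t_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_b^2$ be the space of $C^2$ functions on $\RR$ that are bounded together with
their first two derivatives. With $p$ and $\nu$ as in \eqref{eq:LK}, we set, for
$v\in C_b^2$,
\[
\LL v(t)=v(t)+pv'(t)+\int_{[0,+\infty)}\frac{v(t-y)-v(t)+yv'(t)}{y^2}\,\nu(dy),
\]
the integrand being $v''(t)/2$ at $y=0$. As a function of $t$, the integrand has
norm at most $\min\bigl(\|v''\|/2,\,2\|v'\|/y\bigr)$, both in $L^\infty$ and in
$L^1$. By Lemma~\ref{le:LK}, $\LL v$ is therefore bounded and continuous, and it is
integrable when $v$, $v'$ and $v''$ are.

\step First, we prove the maximum principle.

The values of $j$ after $T$ play no role, so we may suppose that $j$ is bounded. Let
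$\eta$ be a smooth probability density supported in $[0,\delta]$. The function
$A*\eta$ vanishes on $\RR_-$, and it is bounded and integrable together with all its
derivatives. By Fubini's theorem and \eqref{eq:LK}, the Laplace transform of
$\LL(A*\eta)$ is $\psi\widehat A\,\widehat\eta=\widehat\eta$. Hence
$\LL(A*\eta)=\eta$, and Fubini's theorem again gives
\[
\LL(\eta*d)=\eta*j .
\]

Fix $\varepsilon>0$, and let
\[
\chi(t)=\frac{(t-t_*)^2}{1+(t-t_*)^2},\qquad v=\eta*d-\varepsilon\chi .
\]
We have $v\le-\varepsilon\chi$ on $(-\infty,T]$, and $v(t_*)\to0$ as $\delta\to0$
because $d$ is continuous. So, for small $\delta$, the maximum of $v$ over
$(-\infty,T]$ is reached at an interior point $t_\delta$, and $t_\delta\to t_*$. At
this point $v'=0$, $v''\le0$, and $v(t_\delta-y)\le v(t_\delta)$ for all $y\ge0$.
It follows that $\LL v(t_\delta)\le v(t_\delta)\le0$, whence
\[
(\eta*j)(t_\delta)\le\varepsilon\|\LL\chi\|_\infty .
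\]
Letting $\delta\to0$ and then $\varepsilon\to0$, we obtain $j(t_*)\le0$.

\step Second, we prove the sign property.

Suppose on the contrary that $d(t_1)>0\ge d(t_2)$ with $t_1<t_2$. Note that $t_1>0$.
By Lemma~\ref{le:LK}, the support of $A$ is unbounded, so we can choose
\[
0<\varepsilon<\int_{t_2+1}^{+\infty}A(\tau)\,d\tau .
\]
Let $\omega$ be a continuous nonincreasing function, equal to $1$ on $(-\infty,-1]$
and to $-\varepsilon$ on $\RR_+$. By the choice of $\varepsilon$, the continuous
function $h=A*\omega$ is positive on $(-\infty,t_2]$. The maximum $\lambda$ of $d/h$
over $[0,t_2]$ is positive, and it is reached at some $t_*\in(0,t_2)$. Then
\[
d-\lambda h=A*(j-\lambda\omega)
\]
is nonpositive on $(-\infty,t_2]$ and vanishes at $t_*$. The first part gives
$j(t_*)\le\lambda\omega(t_*)=-\lambda\varepsilon<0$. Since $d(t_*)>0$, this
contradicts the assumption on $j$.
\end{proof}

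\end{document}
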